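# A Short Proof of Distributionally Robust Dynamic Programming for Safety and Reach-Avoid Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Li and Yin proved that value iteration gives the optimal finite-horizon reach-avoid probability under Wasserstein ambiguity, and that a Borel Markov policy attains it. Their model has continuous dynamics, compact input and disturbance sets, and closed safe and target regions. We give a short, self-contained proof of this theorem. Semi-continuity is checked for one distribution at a time, each player takes the first acceptable action in an ordered list, and one telescoping sum yields both bounds on the value. We neither take limits of distributions nor invoke a measurable selection theorem. With the input set compact and the regions closed, the proof applies to every nonempty ambiguity set on a Borel disturbance set, and to Borel dynamics that are continuous only in the state and the input.

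## 1 Introduction

### 1.1 Motivations and Backgrounds

A safety-critical controller must often be designed from an imprecise statistical model of its disturbances. Distributionally robust synthesis treats this task as a game: after each control input, an adversary picks the disturbance distribution from an ambiguity set.

For reach-avoid specifications and Wasserstein ambiguity sets, the basic result on this game is Theorem 1 of Chen, Li, Li and Yin [1]. It identifies the optimal satisfaction probability with the solution of a Bellman recursion. Since the payoff is an indicator function, the value functions can be discontinuous and a worst distribution may not exist. The proof in [1] overcomes this in three stages:

- *Regularity.* The one-step expectation is shown to be jointly upper semi-continuous in the state, the input and the distribution, by Urysohn approximation, weak convergence and step-function approximation.
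- *Selection.* Two measurable selection theorems of Bertsekas and Shreve [2] supply the decision rules of the players.
- *Verification.* A policy evaluation lemma from [3] and two backward inductions compare the recursion with the game.

### 1.2 Our Results and Contributions

We reprove [1, Theorem 1], including the two propositions on which it rests and its corollary for safety. The main observation is that regularity in the distribution is unnecessary. Semi-continuity in the state and the input already reduces the ambiguity set to a sequence, and measurable choice from a sequence is immediate. The three stages become the following.

- First, regularity follows from Fatou's lemma with the distribution held fixed. The joint semi-continuity lemmas of [1] are no longer needed.
- Second, both decision rules are constructed directly. The adversary takes the first nearly worst distribution in a sequence. The controller takes the first maximizer along a one-dimensional parametrization of its input set.
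- Finally, one identity expresses the difference between the satisfaction probability and the value function as a sum of one-step errors. Both bounds follow from it without induction.

As in [1], the horizon is finite, the input set is compact, and the safe and target regions are closed. The ambiguity set need only be nonempty, the disturbance set need only be Borel, and the dynamics need only be Borel and continuous in the state and the input. We do not revisit the dual reformulation or the barrier certificates of [1].

### 1.3 Related Works

*Stochastic Reachability and Games:* Bellman recursions for safety and reach-avoid probabilities under a known distribution appear in [4, 5], and a two-player version appears in [3]. Distributionally robust safety is studied in [6]. The closest work is [1], from which we take the model, the notation, the statement, and the description of the superlevel sets of the value functions in Appendix B.

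*Robust Markov Decision Processes:* The minimax theory of [7], as applied to ambiguity sets in [8], uses jointly continuous dynamics and a $\sigma$-compact ambiguity set. The arguments in [9, 10] use Berge's theorem and measurable selection of a worst distribution. Very general ambiguity sets are allowed in [11, 12], but the payoffs there are continuous. Bäuerle and Glauner [13] allow semi-continuous costs, and our hypothesis on the dynamics is theirs. They obtain the adversary's rule from a selection theorem of Rieder, and they require densities with respect to one reference measure. This excludes a Wasserstein ball of positive radius on an interval, because every point of the interval is an atom of some member of the ball.

*Proof Techniques:* Our tools are classical, and the contribution is the way they are combined. Fatou's lemma is a standard source of semi-continuity in dynamic programming. Reducing an infimum of upper semi-continuous functions to a countable one is a standard use of Lindelöf's property, and taking the first acceptable action from a countable list is familiar from Blackwell [14]. Borel maximizers of upper semi-continuous functions go back to Dubins and Savage [15], and the least-parameter construction follows an idea of Federer and Morse [16]. The telescoping sum is the usual martingale verification argument, whose discounted form is known as the performance difference lemma [17].

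### 1.4 Organizations

Sections 2 and 3 describe the model and the problem. Section 4 proves the theorem, Section 5 gives two examples, and Section 6 concludes. The two short appendices construct the trajectory law and prove the supporting propositions.

## 2 Preliminary

**Notations:** Measurable means Borel measurable, and $\mathbf 1_A$ is the indicator of $A$. A real function $g$ is upper semi-continuous (u.s.c.) if every set $\{g\ge r\}$ is closed. Such a function is measurable and attains its maximum on every nonempty compact set. The set $\mathcal P(W)$ of Borel probability measures on $W$ carries the weak topology. In the proof, this topology serves only to define the same class of strategies as in [1].

### 2.1 Discrete-Time Stochastic Control Systems

The state evolves over a horizon $T\ge1$ according to
$$x_{t+1}=f(x_t,u_t,w_t),\qquad t=0,\dots,T-1,$$
where

- the states lie in $X=\mathbb R^n$;
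- the inputs lie in a nonempty compact set $U\subseteq\mathbb R^m$;
- the disturbances lie in a Borel set $W\subseteq\mathbb R^l$;
- $f:X\times U\times W\to X$ is measurable, and $f(\cdot,\cdot,w)$ is continuous for each $w$.

Fix a nonempty ambiguity set $\mathbb D\subseteq\mathcal P(W)$. A *control policy* $\pi\in\Pi$ consists of measurable maps $\pi_t:X\to U$, and an *adversary strategy* $\gamma\in\Gamma$ consists of measurable maps $\gamma_t:X\times U\to\mathbb D$, for $0\le t<T$.

Starting from $x_0=x$, the players choose $u_t=\pi_t(x_t)$ and $\mu_t=\gamma_t(x_t,u_t)$, and then $w_t$ is drawn from $\mu_t$. We write $\mathsf{Pr}^{\pi,\gamma}_x$ and $\mathbb E^{\pi,\gamma}_x$ for the resulting law and expectation (see Appendix A). For bounded measurable $\mathbf v:X\to\mathbb R$, let
$$\mathbf H(x,u,\mu,\mathbf v)=\int_W\mathbf v(f(x,u,w))\,\mu(\mathrm dw).$$
By construction,
$$\mathbb E^{\pi,\gamma}_x\big[\mathbf v(x_{t+1})\mid w_0,\dots,w_{t-1}\big]=\mathbf H(x_t,u_t,\mu_t,\mathbf v).\tag{1}$$

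### 2.2 Distributionally Robust Formal Specifications

**Definition 1.** For a Borel target region $G$ and a Borel safe region $S$ with $G\subseteq S\subseteq X$, the *reach-avoid* and *safety probabilities* are
$$\begin{aligned}
\mathsf{RA}^{\pi,\gamma}_x&=\mathsf{Pr}^{\pi,\gamma}_x\big(\exists t\le T:\ x_t\in G\text{ and }x_0,\dots,x_t\in S\big),\\
\mathsf{SA}^{\pi,\gamma}_x&=\mathsf{Pr}^{\pi,\gamma}_x\big(x_0,\dots,x_T\in S\big).
\end{aligned}$$

**Definition 2.** The *worst-case* and *optimal* reach-avoid probabilities are
$$\mathsf{RA}^{\pi}_x=\inf_{\gamma\in\Gamma}\mathsf{RA}^{\pi,\gamma}_x,\qquad \mathsf{RA}^\star_x=\sup_{\pi\in\Pi}\mathsf{RA}^{\pi}_x.$$
The quantities $\mathsf{SA}^\pi_x$ and $\mathsf{SA}^\star_x$ are defined in the same way.

### 2.3 Wasserstein Ambiguity Sets

The model of [1] is the special case in which $W$ is compact, $f$ is jointly continuous, and
$$\mathbb D=\{\mu\in\mathcal P(W):\mathcal W_p(\mu,\nu_N)\le\theta\}.$$
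Here $\mathcal W_p$ is the Wasserstein distance of order $p$, $\nu_N$ is a finitely supported nominal distribution, and $\theta>0$. We use only that this ball is nonempty, which holds because it contains $\nu_N$.

## 3 Problem Formulation

**Problem 1.** Determine $\mathsf{RA}^\star_x$, and find one policy $\pi^\star\in\Pi$ with $\mathsf{RA}^{\pi^\star}_x=\mathsf{RA}^\star_x$ for every $x\in X$. Do the same for $\mathsf{SA}$.

Such a policy meets a prescribed probability threshold on a set of initial states whenever any policy does. It therefore also settles the threshold problem of [1]. Throughout, we impose the hypothesis of [1, Proposition 1].

**Assumption 1.** Both $G$ and $S$ are closed.

## 4 General Solutions by Dynamic Programming

### 4.1 Existence of Optimal Control Policies

Set $\mathbf v_T=\mathbf 1_G$. For $t=T-1,\dots,0$ and nonempty compact $A\subseteq U$, define
$$\begin{aligned}
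Q_t(x,u)&=\inf_{\mu\in\mathbb D}\mathbf H(x,u,\mu,\mathbf v_{t+1}),\\
M_t^A(x)&=\sup_{u\in A}Q_t(x,u),\\
\mathbf v_t(x)&=\mathbf 1_G(x)+\mathbf 1_{S\setminus G}(x)\,M_t^U(x).
\end{aligned}\tag{2}$$
The functions $\mathbf v_t$ are the value functions of [1]. The first proposition shows that the recursion is well defined.

**Proposition 1.** *The functions $\mathbf v_0,\dots,\mathbf v_T$ are u.s.c. with values in $[0,1]$. For $t<T$, so are $Q_t$, each $M_t^A$, and $\mathbf H(\cdot,\cdot,\mu,\mathbf v_{t+1})$ for each fixed $\mu\in\mathbb D$.*

**Proof.** See Appendix B.

Each player can now order its candidate actions and take the first acceptable one.

**Proposition 2.** *Let $0\le t<T$.*

1. *Some measurable $\pi^\star_t:X\to U$ satisfies*
$$Q_t(x,\pi_t^\star(x))=M_t^U(x)\quad\text{for all }x.\tag{3}$$
2. *For every $\epsilon>0$, some measurable $\gamma^\epsilon_t:X\times U\to\mathbb D$ satisfies*
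$$\mathbf H(x,u,\gamma_t^\epsilon(x,u),\mathbf v_{t+1})\le Q_t(x,u)+\epsilon\quad\text{for all }(x,u).\tag{4}$$

**Proof.** See Appendix B.

**Theorem 1.** *Consider the system of Section 2.1 under Assumption 1. A policy $\pi^\star\in\Pi$ satisfying (3) at every stage exists, and every such policy obeys*
$$\mathbf v_0(x)=\mathsf{RA}^{\pi^\star}_x=\mathsf{RA}^\star_x\qquad\text{for all }x\in X.$$

**Proof.** Existence is Proposition 2(1). Fix any $x\in X$, $\pi\in\Pi$ and $\gamma\in\Gamma$. Let $\tau$ be the first time $t\le T$ with $x_t\notin S\setminus G$, and let $\tau=T$ if there is none.

The trajectory meets the reach-avoid specification exactly when $x_\tau\in G$. Moreover, $\mathbf v_t=\mathbf 1_G$ outside $S\setminus G$, and $\mathbf v_T=\mathbf 1_G$ everywhere. Hence
$$\mathbf 1_G(x_\tau)=\mathbf v_\tau(x_\tau)=\mathbf v_0(x)+\sum_{t=0}^{T-1}\mathbf 1_{\{t<\tau\}}\big(\mathbf v_{t+1}(x_{t+1})-\mathbf v_t(x_t)\big).$$
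The event $\{t<\tau\}$ is determined by $w_0,\dots,w_{t-1}$, and on this event $\mathbf v_t(x_t)=M_t^U(x_t)$. Taking expectations and using (1), we obtain
$$\mathsf{RA}^{\pi,\gamma}_x-\mathbf v_0(x)=\sum_{t=0}^{T-1}\mathbb E^{\pi,\gamma}_x\Big[\mathbf 1_{\{t<\tau\}}\big(\mathbf H(x_t,u_t,\mu_t,\mathbf v_{t+1})-M_t^U(x_t)\big)\Big].\tag{5}$$

If $\pi=\pi^\star$, then for any $\gamma$ every summand is nonnegative, because (3) gives
$$\mathbf H(x_t,u_t,\mu_t,\mathbf v_{t+1})\ge Q_t(x_t,u_t)=M_t^U(x_t).$$
If $\gamma=\gamma^\epsilon=(\gamma^\epsilon_0,\dots,\gamma^\epsilon_{T-1})$, then for any $\pi$ every summand is at most $\epsilon$, because (4) gives
$$\mathbf H(x_t,u_t,\mu_t,\mathbf v_{t+1})\le Q_t(x_t,u_t)+\epsilon\le M_t^U(x_t)+\epsilon.$$
Therefore
$$\mathbf v_0(x)\le\mathsf{RA}_x^{\pi^\star}\le\mathsf{RA}_x^\star\le\sup_{\pi\in\Pi}\mathsf{RA}_x^{\pi,\gamma^\epsilon}\le\mathbf v_0(x)+T\epsilon.$$
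Letting $\epsilon\downarrow0$ proves the theorem. $\square$

**Remark 1.** The table compares the two proofs, appendices included.

| Step | In [1] | Here |
|---|---|---|
| Regularity in $\mu$ | Lemmas 1 and 3 | Not needed |
| Regularity in $(x,u)$ | The same lemmas and [2, Prop. 7.32] | Fatou's lemma and compactness of $U$ |
| Controller's rule | [2, Prop. 7.33] | Least maximizing parameter |
| Adversary's rule | Lemma 3 and [2, Prop. 7.34] | First acceptable term of a sequence |
| Verification | [3, Lemma 2] and two inductions | Identity (5) |

### 4.2 Case of Safety Specifications

For safety, set $\hat{\mathbf v}_T=\mathbf 1_S$ and
$$\hat{\mathbf v}_t(x)=\mathbf 1_S(x)\sup_{u\in U}\inf_{\mu\in\mathbb D}\mathbf H(x,u,\mu,\hat{\mathbf v}_{t+1}).\tag{6}$$

**Corollary 1.** *Consider the system of Section 2.1 with $S$ closed. Some $\pi^\star\in\Pi$ attains the supremum in (6) for all $t$ and $x$. Every such policy satisfies $\hat{\mathbf v}_0(x)=\mathsf{SA}^{\pi^\star}_x=\mathsf{SA}^\star_x$ for all $x\in X$.*

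**Proof.** Recursion (6) is (2) with $G=\emptyset$ and terminal function $\mathbf 1_S$. The proofs of Propositions 1 and 2 apply, since they require of the terminal function only that it be u.s.c. with values in $[0,1]$. Now $\tau$ is the first exit time from $S$, capped at $T$. Thus $\hat{\mathbf v}_\tau(x_\tau)=\mathbf 1_S(x_\tau)$ is the indicator of the safety event. Identity (5) therefore holds for $\mathsf{SA}$ and $\hat{\mathbf v}$, and the same two bounds finish the proof. $\square$

## 5 Case Studies

Both examples have $X=S=\mathbb R$, $U=W=[0,1]$ and $T=1$. The ambiguity set is the Wasserstein ball of order $1$ and radius $1/4$ around $\delta_0$, namely
$$\mathbb D=\Big\{\mu\in\mathcal P(W):\int_W w\,\mu(\mathrm dw)\le\tfrac14\Big\}.$$

### 5.1 A System with No Worst Distribution

Let $f(x,u,w)=w$, $G=[0,\frac12]$ and $x_0=1$. Under $\mu\in\mathbb D$, the specification fails with probability $q=\mu((\frac12,1])$. If $q>0$, then $q/2<\int w\,\mathrm d\mu\le\frac14$, so $q<\frac12$ in all cases.

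For $a\in(\frac12,1]$, the distribution with mass $1/(4a)$ at $a$ and the rest at $0$ lies in $\mathbb D$. Its failure probability tends to $\frac12$ as $a\downarrow\frac12$. Hence $\mathbf v_0(1)=\frac12$, but no strategy attains this value. The tolerance in (4) is therefore necessary even in the setting of [1].

### 5.2 A System with Input Dropouts

Let $f(x,u,w)=x+u\,\mathbf 1_{[0,1/2)}(w)$, $G=\{1\}$ and $x_0=0$. Only the input $u=1$ can succeed, and
$$\mathbf H(0,1,\mu,\mathbf 1_G)=\mu([0,\tfrac12)).$$
For $\mu=\frac12(\delta_0+\delta_a)\in\mathbb D$ with $0\le a\le\frac12$, this equals $1$ when $a<\frac12$ and $\frac12$ when $a=\frac12$. Thus $\mathbf H$ is not u.s.c. in $\mu$, and the regularity on which [1] relies is absent.

Theorem 1 still applies, since $f$ is measurable and continuous in $(x,u)$. Markov's inequality gives $\mu([0,\frac12))\ge\frac12$ on $\mathbb D$, so $\mathsf{RA}^\star_0=\mathbf v_0(0)=\frac12$.

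## 6 Conclusion

We have given an elementary proof of the dynamic programming theorem of [1]. For a finite horizon, a compact input set and closed regions, the theorem needs no structure on the ambiguity set and no continuity in the disturbance. The argument does use the same ambiguity set at every state and input. Sets that vary with the state or the input are not covered.

## Appendix A. Measurability of the Stochastic Kernels

Write $z=(x,u)$. For nonempty closed $B\subseteq W$, bounded convergence gives
$$\gamma_t(z)(B)=\lim_{k\to\infty}\int_W\max\{0,1-k\operatorname{dist}(w,B)\}\,\gamma_t(z)(\mathrm dw).$$
Each integrand is bounded and continuous, so each integral is measurable in $z$ by the definition of the weak topology. The Borel sets $B$ for which $\gamma_t(\cdot)(B)$ is measurable thus form a Dynkin system containing the closed sets. They therefore include all Borel sets, and $\gamma_t$ is a measurable stochastic kernel.

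Since $(x_t,u_t)$ is a measurable function of $(w_0,\dots,w_{t-1})$, iterated integration against the kernels $\gamma_t(x_t,u_t)(\mathrm dw_t)$ defines a probability measure on $W^T$ that satisfies (1). Taking $\mathbf v$ to be an indicator in (1) shows that the state process has the transition kernels specified in [1].

## Appendix B. Proofs of the Propositions

**Proof of Proposition 1.** The function $\mathbf v_T=\mathbf 1_G$ is u.s.c. because $G$ is closed. Suppose that $\mathbf v_{t+1}:X\to[0,1]$ is u.s.c. Then all functions in (2) are defined and take values in $[0,1]$.

Fix $\mu$, and let $z_k\to z$ in $X\times U$. Fatou's lemma for bounded functions and the continuity of $f(\cdot,w)$ give
$$\limsup_k\mathbf H(z_k,\mu,\mathbf v_{t+1})\le\int_W\limsup_k\mathbf v_{t+1}(f(z_k,w))\,\mu(\mathrm dw)\le\mathbf H(z,\mu,\mathbf v_{t+1}).$$
So $\mathbf H(\cdot,\mu,\mathbf v_{t+1})$ is u.s.c. For $0<r\le1$, the following sets are then closed in turn:
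$$\begin{aligned}
\{Q_t\ge r\}&=\bigcap_{\mu\in\mathbb D}\{\mathbf H(\cdot,\mu,\mathbf v_{t+1})\ge r\},\\
\{M_t^A\ge r\}&=\operatorname{proj}_X\big(\{Q_t\ge r\}\cap(X\times A)\big),\\
\{\mathbf v_t\ge r\}&=G\cup\big(S\cap\{M_t^U\ge r\}\big).
\end{aligned}$$
In the second line, compactness of $A$ ensures that the supremum is attained and that the projection of a closed set is closed. Backward induction completes the proof. $\square$

**Proof of Proposition 2.** (1) Choose a compact $K\subseteq[0,1]$ and a continuous surjection $\phi:K\to U$. To obtain one, rescale and translate so that $U\subseteq[0,1]^m$. Send the point $\sum_{i\ge1}2b_i3^{-i}$ of the Cantor set, where $b_i\in\{0,1\}$, to the point whose $j$-th coordinate has binary digits $b_j,b_{j+m},b_{j+2m},\dots$. This map is continuous and onto the cube, and we restrict it to the preimage $K$ of $U$.

By Proposition 1, the set $\{s\in K:Q_t(x,\phi(s))\ge M_t^U(x)\}$ is nonempty and compact. Let $\sigma(x)$ be its least element. For $a\ge\min K$, the set $A=\phi(K\cap[0,a])$ is nonempty and compact, and
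$$\{\sigma\le a\}=\{M_t^A=M_t^U\}.$$
This set is Borel by Proposition 1. Hence $\pi^\star_t=\phi\circ\sigma$ is measurable, and it satisfies (3).

(2) By Proposition 1, the sets
$$O_\mu=\{(z,r):\mathbf H(z,\mu,\mathbf v_{t+1})<r\},\qquad\mu\in\mathbb D,$$
are open in $(X\times U)\times\mathbb R$. This space has a countable base, so some sequence $O_{\rho_1},O_{\rho_2},\dots$ with $\rho_k\in\mathbb D$ has the same union as the whole family (Lindelöf's property).

By the definition of $Q_t$, the point $(z,Q_t(z)+\epsilon)$ lies in this union. Let $k(z)$ be the least $k$ for which it lies in $O_{\rho_k}$. Then
$$\{z:k(z)\le j\}=\bigcup_{i\le j}\{z:\mathbf H(z,\rho_i,\mathbf v_{t+1})<Q_t(z)+\epsilon\}$$
is Borel. The rule $\gamma_t^\epsilon(z)=\rho_{k(z)}$ is thus constant on each piece of a countable Borel partition. It is therefore measurable, and it satisfies (4). $\square$
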